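\documentclass[12pt, a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\def\NN{\mathbb N}
\def\ZZ{\mathbb Z}
\def\RR{\mathbb R}
\def\BB{\mathbb B}
\def\EE{\mathbb E}
\def\cC{\mathcal C}
\def\cF{\mathcal F}
\def\cH{\mathcal H}
\def\cN{\mathcal N}
\def\cR{\mathcal R}
\def\cU{\mathcal U}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sq}{sq}

\begin{document}
\title{Sharp Rates for Deep Convolutional Neural Networks:\\ Composite and Radial Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study deep convolutional ReLU networks with one channel, bounded filters and one scalar bias per layer, without downsampling or fully connected layers. For a polynomial $Q$ and a univariate function $f$ of any H\"older smoothness $\alpha>0$, we prove that depth $O(N)$ gives error $O(N^{-2\alpha})$ in approximating $f\circ Q$. This squares the rate of Mao, Shi and Zhou inside their own bounded hypothesis space, where we also prove a matching lower bound. For radial functions on $\RR^d$, the least depth giving accuracy $\epsilon$ is of exact order $d+\epsilon^{-1/(2\alpha)}$, uniformly in $d$ and $\epsilon$. The function $|x|^2$ needs only $O(d+\log(1/\epsilon))$ parameters, whereas a fully connected ReLU network of any depth needs $\Omega(d\log(1/\epsilon))$ neurons. Finally, empirical risk minimization attains the minimax rate $m^{-2\alpha/(2\alpha+1)}$ without a logarithmic factor. The rates for composite functions extend to several polynomial features, and hence to full H\"older classes.
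\end{abstract}

\section{Introduction}

Deep convolutional neural networks (DCNNs) apply one short filter at all positions of a layer. They therefore have far fewer parameters than neurons, and a basic question is what this sharing costs and what it gains. Zhou proved that DCNNs are universal \cite{Zhou2020u} and that, with repeated downsampling, they reproduce fully connected networks \cite{Zhou2020d}. Mao, Shi and Zhou \cite{MSZ} then treated composite functions $f\circ Q$, where $Q$ is a polynomial on $\RR^d$ and $f$ is Lipschitz-$\alpha$ with $\alpha\le 1$. They obtained the approximation rate $N^{-\alpha}$ with $O(N)$ parameters, a bound of order $d^2\epsilon^{-1/\alpha}$ on the number of parameters for radial functions, a separation from shallow networks, and the learning rate $m^{-\alpha/(1+\alpha)}$ for a sample of size $m$.

Our first aim is to find the true approximation rate. We show that it is $N^{-2\alpha}$ for every $\alpha>0$, and that a much poorer architecture than that of \cite{MSZ} attains it. Our second aim is to find the exact joint dependence on dimension and accuracy for radial functions. This leads to a separation of DCNNs from fully connected networks of arbitrary depth. Our third aim is to show that empirical risk minimization (ERM) over these networks is minimax optimal.

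Throughout, $2\le s\le d$, the input $x$ lies in $\BB=\{x\in\RR^d:|x|\le1\}$, and $\sigma(u)=\max\{u,0\}$ acts entrywise. The convolution of two sequences on $\ZZ$ is $(w*v)_i=\sum_t w_{i-t}v_t$. We write $\delta_t$ for the sequence equal to $1$ at $t$ and $0$ elsewhere. Given filters $w^{(j)}$ supported in $\{0,\dots,s\}$, widths $d_j=d+js$ and biases $b^{(j)}\in\RR^{d_j}$, put $h^{(0)}(x)=x$ and
\begin{equation}\label{dcnn}
h^{(j)}_i(x)=\sigma\Big(\big(w^{(j)}*h^{(j-1)}(x)\big)_i-b^{(j)}_i\Big),\qquad i=1,\dots,d_j,
\end{equation}
where vectors are extended by zeros.

\begin{definition}\label{plain}
A {\bf plain DCNN} of depth $J$ is a network (\ref{dcnn}) in which, for $j=1,\dots,J$, all entries of $b^{(j)}$ equal one number $b_j$, and
$$\|w^{(j)}\|_\infty\le2,\qquad |b_j|\le4^j.$$
The set $\cC_J$ consists of the functions $h^{(J)}_i(x)-2$ on $\BB$, where $h^{(J)}$ is the last layer of a plain DCNN and $i\in\{1,\dots,d_J\}$.
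\end{definition}

A plain DCNN has $(s+2)J$ real parameters in total, and its output is read from a single neuron. The shift by $2$ allows negative values. Appending a layer with filter $\delta_0$ and bias $0$ shows that $\cC_J\subseteq\cC_{J+1}$.

We recall the hypothesis spaces of \cite{MSZ}. Their networks may begin with $J_1$ layers followed by downsampling. We take $J_1=0$, as is done there for radial functions. For $N\in\NN$ let $J=\lceil(2N+3)d/(s-1)\rceil$. The space $\cH_N$ consists of the functions
$$c\cdot\sigma\big(Fh^{(J)}(x)-b^{(J+1)}\big),\qquad c,\ b^{(J+1)}\in\RR^{2N+3},$$
where the matrix $F$ has identical rows and $b^{(j)}_{s+1}=\dots=b^{(j)}_{d_{j-1}}$ for $j<J$. Its bounded part $\cH_{R,N}$ is defined by
$$\|w^{(j)}\|_\infty\le R,\quad \|b^{(j)}\|_\infty\le(2(s+1)R)^j,\quad\|c\|_\infty\le NR,\quad \sum\nolimits_i|F_{1,i}|\le N^2R.$$
For fixed $d$ both spaces have $O(N)$ parameters. Since $u-2=2\sigma(u)-\sigma(u+2)$ for $u\ge0$, we have
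\begin{equation}\label{inclusion}
\cC_J\subseteq\cH_{R,N}\subseteq\cH_N\qquad\hbox{for } R\ge2,\quad J=\lceil(2N+3)d/(s-1)\rceil.
\end{equation}

A convolution which computes the wanted linear combinations of its input also produces unwanted ones. Earlier constructions remove these by downsampling or by biases that vary with the position, and a plain DCNN has neither. Our main idea is to carry one constant entry, a \emph{marker}, along with the data. Convolution turns the marker into a copy of the filter, and this copy acts as a bias vector. One scalar threshold then erases the unwanted entries and creates the next marker. A second idea is to give each input coordinate its own marker, so that the same layers square all $d$ coordinates at once.

\section{Main Results}\label{main}

The results of this section are proved in Sections \ref{construct}, \ref{lower} and \ref{generalization}. For $\alpha>0$ put $r=\lceil\alpha\rceil$. Let $\cU^\alpha_k$ be the unit ball of the H\"older space $C^\alpha(\RR^k)$: all partial derivatives of order at most $r-1$ are bounded by $1$, and those of order $r-1$ have Lipschitz-$(\alpha-r+1)$ semi-norm at most $1$. The univariate functions of \cite{MSZ}, extended by constants, are multiples of elements of $\cU_1^\alpha$. Such multiples are handled by rescaling $c$ and $R$. We write $\|\cdot\|$ for the norm of $C(\BB)$ and
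$$\dist(U,V)=\sup_{f\in U}\inf_{g\in V}\|f-g\|.$$

\subsection{Sharp rates of approximating composite functions}

For a polynomial map $Q=(Q_1,\dots,Q_k):\RR^d\to\RR^k$ let $B_Q=\max_i\|Q_i\|$ and $\cU^\alpha_Q=\{f\circ Q:f\in\cU^\alpha_k\}$. Call $Q$ \emph{nondegenerate} if $Q(\BB)$ has an interior point. For $k=1$ this means that $Q$ is not constant.

\begin{theorem}\label{composite}
Let $\alpha>0$, $R\ge2$, and let $Q:\RR^d\to\RR^k$ be a polynomial map.

(a) For $0<\epsilon\le1$ we have $\dist(\cU^\alpha_Q,\cC_J)\le\epsilon$ whenever
\begin{equation}\label{depth}
J\ge C_1\epsilon^{-\frac{k}{2\alpha}}+C_2\log\frac2\epsilon .
\end{equation}
Here $C_1$ depends only on $\alpha,k,B_Q$, and $C_2$ only on $\alpha,d,Q$. Consequently,
\begin{equation}\label{upper}
\dist(\cU^\alpha_Q,\cH_N)\le\dist(\cU^\alpha_Q,\cH_{R,N})\le CN^{-\frac{2\alpha}k},\qquad N\in\NN.
\end{equation}

(b) If $Q$ is nondegenerate, then for $N\ge2$,
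\begin{equation}\label{lowerH}
\dist(\cU^\alpha_Q,\cH_{R,N})\ge c_RN^{-\frac{2\alpha}k},\qquad
\dist(\cU^\alpha_Q,\cH_N)\ge cN^{-\frac{2\alpha}k}(\log N)^{-\frac{\alpha}{2k}}.
\end{equation}
The positive constants $C,c$ depend only on $\alpha,d,Q$, and $c_R$ also on $R$.
\end{theorem}

For $k=1$ and $\alpha\le1$, the bound (\ref{upper}) replaces the rate $N^{-\alpha}$ of \cite[Theorem 1]{MSZ} by $N^{-2\alpha}$. The leading term of (\ref{depth}) involves neither $d$ nor the degree of $Q$. The choice $Q(x)=x$ gives the rate $J^{-2\alpha/d}$ on the whole H\"older ball.

\subsection{The exact depth for radial functions}

Let $\cR^\alpha$ denote either of the classes $\{f(|x|^2):f\in\cU^\alpha_1\}$ and $\{f(|x|):f\in\cU^\alpha_1\}$.

\begin{theorem}\label{radial}
Let $\alpha>0$, and let $J(d,\epsilon)$ be the least $J$ with $\dist(\cR^\alpha,\cC_J)\le\epsilon$. Then
$$c_{\alpha,s}\Big(d+\epsilon^{-\frac1{2\alpha}}\Big)\le J(d,\epsilon)\le C_\alpha\Big(d+\epsilon^{-\frac1{2\alpha}}\Big).$$
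The upper bound holds for $0<\epsilon\le1$ and the lower bound for $0<\epsilon\le\epsilon_\alpha$. The three positive constants depend only on their subscripts.
\end{theorem}

Thus the number of parameters drops from the order $d^2\epsilon^{-1/\alpha}$ of \cite[Theorem 2]{MSZ} to $d+\epsilon^{-1/(2\alpha)}$. The radial Lipschitz functions of \cite[Theorem 3]{MSZ} lie in the second class with $\alpha=1$. By (\ref{inclusion}), their distance from $\cH_N$ is at most $Cs^2(dN)^{-2}$ for $N\ge Cs$, with an absolute constant $C$. The bound given there is $3\sqrt{1+4d}\,N^{-1/2}$.

\subsection{Superiority over fully connected networks of any depth}

By a feedforward ReLU network we mean any acyclic network of ReLU units with an affine output unit. Its depth, connections and weights are unrestricted.

\begin{theorem}\label{separation}
Let $0<\epsilon<1/8$.

(a) There is $g\in\cC_J$ with $\|g-|\cdot|^2\|\le\epsilon$ and $J\le C(d+\log(1/\epsilon))$, where $C$ is an absolute constant.

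(b) Every feedforward ReLU network $g$ with $\|g-|\cdot|^2\|\le\epsilon$ has at least $\frac d2\log_2\frac1{8\epsilon}$ hidden units.
\end{theorem}

For fixed $s$ and $\epsilon=2^{-d}$, a plain DCNN needs $O(d)$ parameters, while every network without weight sharing needs $\Omega(d^2)$. No gap of larger order is possible, since a function in $\cC_J$ is computed by a feedforward network with $O(J^2)$ weights.

\subsection{Minimax learning rates}

Let $\rho$ be a probability measure on $\BB\times[-M,M]$, $M\ge1$, with regression function $f_\rho(x)=\EE[y|x]$. Let $\|\cdot\|_\rho$ be the $L^2$ norm of its marginal on $\BB$. Given an independent sample $\{(x_i,y_i)\}_{i=1}^m$ and a compact set $\cH\subset C(\BB)$, let $\widehat f_{\cH}$ be a measurable minimizer of $\sum_i(g(x_i)-y_i)^2$ over $g\in\cH$. Let $\pi_M$ be the truncation to $[-M,M]$.

\begin{theorem}\label{learning}
Let $\alpha>0$, $R\ge2$, and let $Q:\RR^d\to\RR^k$ be a polynomial map.

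(a) If $f_\rho\in\cU^\alpha_Q$ and $N=\lceil m^{k/(4\alpha+2k)}\rceil$, then
$$\EE\|\pi_M\widehat f_{\cH_{R,N}}-f_\rho\|_\rho^2\le C_{\alpha,d,Q,M}(\log R)\,m^{-\frac{2\alpha}{2\alpha+k}}.$$

(b) If $f_\rho\in\cR^\alpha$ and $J=\lceil C_\alpha(d+m^{1/(4\alpha+2)})\rceil$ with $C_\alpha$ from Theorem \ref{radial}, then
$$\EE\|\pi_M\widehat f_{\cC_J}-f_\rho\|_\rho^2\le C_{\alpha,s,M}\Big(m^{-\frac{2\alpha}{2\alpha+1}}+\frac{d^2}m\Big).$$

(c) If $Q$ is nondegenerate, then for every estimator $\widehat f$ there is a measure $\rho$ with $f_\rho\in\cU^\alpha_Q$ and $\EE\|\widehat f-f_\rho\|_\rho^2\ge c_{\alpha,Q}\,m^{-2\alpha/(2\alpha+k)}$.
\end{theorem}

For $k=1$ this improves the rate $m^{-\alpha/(1+\alpha)}$ of \cite[Theorem 4]{MSZ} to the optimal one. One may take $R=2$, so the algorithm needs neither the degree nor the coefficients of $Q$.

\section{Comparisons and Discussion}

The doubling of the exponent is a known effect for very deep fully connected networks. It was found by Yarotsky \cite{Yarotsky2018} using the bit extraction method of \cite{BMM}, and extended to higher smoothness in \cite{YZ,LSYZ,Siegel}. Sharp rates with bounded weights, and minimax learning rates without logarithms, were proved by Ou and B\"olcskei \cite{OB} for univariate Lipschitz functions and by Nagler \cite{Nagler} for all H\"older classes. Lemma \ref{holder} below is a weak form of Nagler's theorem, and we claim no novelty for it.

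For DCNNs the doubled exponent has been reached by inserting a pooling operation after every simulated layer, following \cite{Zhou2020d}. In this way Shen, Jiao, Lin and Huang \cite{SJLH} obtained $(J/\log J)^{-2\alpha/d}$ with downsampling. Lin \cite{Lin} obtained the same rate with max-pooling, together with learning rates optimal up to logarithms. See \cite{YangFan} for a recent use of this transfer. Han, Liu, Lin and Zhou \cite{HLLZ} use scalar biases between pooling layers and full bias vectors at those layers. Pooling can also be replaced by unrestricted bias vectors \cite{MaoZhou,LiZhang}, but then depth $J$ carries of order $J^2$ parameters.

Without pooling and with $O(J)$ parameters, the best rate on H\"older classes that we know of is $J^{-\alpha/d}$ for $\alpha<(d+3)/2$. It is due to Yang and Zhou \cite{YangZhou} for one channel and to Yang, Feng and Zhou \cite{YFZ} for several channels. The latter paper also gives learning rates optimal up to logarithms in that range, as does \cite{FangCheng} for additive ridge functions. Functions of several features were studied in \cite{MSZ2}. Theorems \ref{composite} and \ref{learning} give exact orders for all $\alpha$, with no pooling, no additional channels and no bias vectors. From this line of work we borrow convolutional factorization and the use of constant offsets to pass signals through $\sigma$, both due to Zhou \cite{Zhou2020u,Zhou2020d}. Bounding filters through the roots of their symbols comes from \cite{MSZ}.

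Theorems \ref{radial} and \ref{separation}(a) cannot be obtained by transferring a fully connected network unit by unit. Indeed, $\cR^\alpha$ contains a fixed multiple of $|x|^2$, so at accuracy $d^{-2\alpha}$ every such network needs $\Omega(d\log d)$ units, while depth $O(d)$ suffices here. The single-channel squaring networks of \cite{MaoZhou,LiZhang} have depth of order $d\log(1/\epsilon)$. Separations in sample complexity, for other convolutional architectures, appear in \cite{LZA,WangWu}. Theorem \ref{separation}(b) is a volume version of the familiar count of linear pieces \cite{Yarotsky2017,SafranShamir}.

Two limitations remain. First, for the unbounded space $\cH_N$ our bounds differ by the factor $(\log N)^{\alpha/(2k)}$. Lemma \ref{vc} lowers the VC-dimension estimate $O(N^2\log N)$, given by the method of \cite{BHLM}, to $O(N^2\sqrt{\log N})$, but we do not reach $O(N^2)$. Second, as in all bit extraction arguments, the parameters depend discontinuously on $f$ and need high precision. We make no claim about finding them by gradient methods.

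\section{Constructing Plain DCNNs for Approximation}\label{construct}

We work with finitely supported sequences on $\ZZ$ and long filters. A \emph{step} is a map
$$u\mapsto\sigma(W*u-K),$$
where $K\ge0$ is a number and $W\ne0$ is a finitely supported sequence. If $\ell$ is the diameter of the support of $W$, the \emph{cost} of the step is
$$2\ell+1+\log_2\max\{1,\|W\|_\infty\}.$$
A \emph{program} is a finite composition of steps, and its cost is the sum of their costs. Put $D=d+s\le2d$ and $x_i=0$ for $d<i\le D$.

\subsection{Realizing programs by plain DCNNs}

\begin{lemma}\label{realize}
Let $P\in\ZZ_+$, $E\in\NN$, $0<\eta\le1/2$, and
\begin{equation}\label{start}
u^x=\delta_0+\eta\sum_{i=1}^D(1+x_i)\delta_{P+i}.
\end{equation}
Suppose that a program of cost at most $E$ maps $u^x$, for every $x\in\BB$, to a sequence whose entry at a fixed position is $g(x)+2$. Then $g\in\cC_{P+3E+4}$.
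\end{lemma}

\begin{proof}
\emph{Short filters.} Translating a filter only translates all later sequences. So we may assume that the symbol $\widetilde W(z)=\sum_tW_tz^t$ of each step is a polynomial of degree $\ell$. Write
$$\widetilde W(z)=\lambda\prod_{i=1}^\ell\frac{z-z_i}{\max\{1,|z_i|\}}.$$
By Jensen's formula, $|\lambda|$ is the geometric mean of $|\widetilde W|$ on the unit circle. Hence $|\lambda|\le\|W\|_1\le2^\ell\|W\|_\infty$. Pair the conjugate roots, and split the real number $\lambda$ into at most $\ell+1+\log_2\max\{1,\|W\|_\infty\}$ factors of modulus at most $2$. This writes $W$ as a convolution of real filters $w$ supported in $\{0,1,2\}$ with $\|w\|_\infty\le2$ and $\|w\|_1\le4$. Their number is at most the cost of the step. After appending identity steps, the whole program uses exactly $E$ such filters $w^1,\dots,w^E$.

\emph{Scalar biases on $\ZZ$.} Let $v^0=u^x$ and $B_0=0$. If $w^i$ is not the last filter of its step, put $v^i=w^i*v^{i-1}$, $B_i=4^i$ and $K_i=0$. If it is the last filter of a step with threshold $K$, put $v^i=\sigma(w^i*v^{i-1}-K)$, $B_i=0$ and $K_i=\min\{K,4^i\}$. By induction $\|w^i*v^{i-1}\|_\infty\le4^i$. Therefore, with $b^i=B_{i-1}\sum_tw^i_t-B_i+K_i$,
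\begin{equation}\label{infinite}
\sigma\big(w^i*(v^{i-1}+B_{i-1})-b^i\big)=\sigma\big(w^i*v^{i-1}+B_i-K_i\big)=v^i+B_i,
\end{equation}
and $|b^i|\le2\cdot4^i$. These $E$ layers on $\ZZ$ produce $g(x)+2$ at a fixed position $t$, and this value depends only on $u^x_{t-2E},\dots,u^x_t$. If $t\notin[0,P+D+2E]$, all these entries vanish and we may replace $t$ by $-1$. So only the entries of $u^x$ on $[-2E-1,P+D+2E]$ matter.

\emph{Creating the marker.} We produce these entries by layers of the form (\ref{dcnn}). The filter $\eta\delta_0$ with bias $-\eta$ gives the vector $(\eta(1+x_i))_{i=1}^D$. Apply $P$ layers with filter $\delta_1$ and $E$ layers with filter $\delta_0$, all with bias $0$. The resulting vector $h$ has entries in $[0,1]$ and begins with $u^x_1,\dots,u^x_{P+D+2E}$.

Next, the filter $-\delta_0$ with bias $-1$ gives the entries $1-h_i$. The filter $-\delta_1$ with bias $-1$ then gives a vector beginning with $1,h_1,h_2,\dots$, where the first entry comes from the zero padding. Finally, $E+1$ layers with filter $\delta_2$ and bias $0$ put $2E+2$ zeros in front.

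After these $P+2E+4$ layers, the vector begins with the restriction of $u^x$ to $[-2E-2,P+D+2E]$. Append the $E$ layers (\ref{infinite}). The computation of the entry corresponding to $t$ never meets the boundary, so that entry equals $g(x)+2$. All bounds of Definition \ref{plain} hold.
\end{proof}

\subsection{Producing bias vectors from a marker}

The next lemma is the key to the construction.

\begin{lemma}\label{marker}
Let $S,X\subset\ZZ$ be finite nonempty sets such that $t-t'\notin X$ for all $t,t'\in S$. Let $V$ be a finitely supported sequence and $(\beta_t)_{t\in S}$ real numbers, all bounded in modulus by $a\ge1$. Put
$$K=3a,\qquad W_t=\begin{cases}K+\beta_t,&t\in S,\\ V_t,&t\notin S.\end{cases}$$
Then $\|W\|_\infty\le4a$, and for every $v$ supported in $X$ with $\|v\|_1\le1/2$,
$$\sigma\big(W*(\delta_0+v)-K\big)=\sum_{t\in S}\sigma\big((V*v)_t+\beta_t\big)\delta_t.$$
\end{lemma}

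\begin{proof}
The entry of $W*(\delta_0+v)$ at $t$ is $W_t+\sum_{j\in X}W_{t-j}v_j$. If $t\in S$, then $t-j\notin S$ for all $j\in X$, so the entry equals $K+\beta_t+(V*v)_t$. If $t\notin S$, it is at most $a+4a/2=K$.
\end{proof}

Write $|A|_\infty$ for the largest modulus of an entry of a matrix $A$. Let $\cF(n,\Lambda)$ be the set of fully connected networks
$$\Phi=\mathcal A_L\circ\sigma\circ\mathcal A_{L-1}\circ\dots\circ\sigma\circ\mathcal A_1,\qquad \mathcal A_l(v)=A_lv+\beta^l,$$
in which all dimensions are at most $n$ and
\begin{equation}\label{size}
\sum_{l=1}^L\log_2(2+|A_l|_\infty)\le\Lambda,\qquad\max_l\|\beta^l\|_\infty\le2^\Lambda.
\end{equation}
We call $n$ the width and $\Lambda$ the \emph{size}. Note that $1\le L\le\Lambda$. For a vector $v$ put $[v]=\delta_0+\sum_{i\ge1}v_i\delta_i$.

\begin{lemma}\label{simulate}
Let $\Phi\in\cF(n,\Lambda)$ and $0<\eta\le(4n)^{-\Lambda-1}$. There is a program of cost at most $15n^2\Lambda$ which maps $[\eta v]$ to $[\eta\,\sigma(\Phi(v))]$ whenever $\|v\|_\infty\le2^\Lambda$. For these inputs, every intermediate sequence $u$ and every convolution $W*u$ is supported in $[-n^2,3n^2]$.
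\end{lemma}

\begin{proof}
Adding zero rows and columns, we assume that all dimensions equal $n$. Let $v^0=v$ and $v^l=\sigma(A_lv^{l-1}+\beta^l)$. The number $\max\{\|v^l\|_\infty,2^\Lambda\}$ grows in layer $l$ by a factor at most $n(2+|A_l|_\infty)$. Hence $\|v^l\|_\infty\le(4n)^\Lambda$ and $\|\eta v^l\|_1\le1/4$. Also $\|\eta\beta^l\|_\infty\le1$. We pass from $[\eta v^{l-1}]$ to $[\eta v^l]$ by two applications of Lemma \ref{marker}.

First take $X=\{1,\dots,n\}$, $S=\{i(n+1):0\le i\le n\}$, $a=\max\{1,|A_l|_\infty\}$, and
$$V=\sum_{i,j=1}^n(A_l)_{ij}\,\delta_{i(n+1)-j},\qquad\beta_0=1,\qquad\beta_{i(n+1)}=\eta\beta^l_i.$$
The positions $i(n+1)-j$ are distinct and positive. By the homogeneity of $\sigma$, the result is $\delta_0+\eta\sum_iv^l_i\delta_{i(n+1)}$.

Then take $X=\{j(n+1):1\le j\le n\}$, $S=\{0,\dots,n\}$, $a=1$, $V=\sum_{i=1}^n\delta_{-in}$, $\beta_0=1$, and all other $\beta_t=0$. For $1\le i,j\le n$, the position $j(n+1)-in=i+(j-i)(n+1)$ lies in $S$ exactly when $i=j$. So the result is $[\eta v^l]$.

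The two filters are supported in $[0,n^2+n]$ and $[-n^2,n]$, which gives the claim on supports. The two steps cost at most
$$8n^2+6+\log_2\max\{1,|A_l|_\infty\}\le15n^2\log_2(2+|A_l|_\infty).$$
Summing over $l$ proves the lemma.
\end{proof}

\subsection{Approximating by networks of bounded width}

This subsection collects known facts in the form we need. Any number of networks of width $n$ can be composed within width $2n$, by passing each intermediate vector $v$ as $(\sigma(v),\sigma(-v))$. The sums in (\ref{size}) then add, and the largest bias is unchanged. In the same way, variables can be carried along and a fixed number of networks can be run side by side, at the price of constant factors in width and size.

Let $T(t)=2\sigma(t)-4\sigma(t-\frac12)$. Yarotsky \cite{Yarotsky2017} showed that $t-\sum_{j=1}^i4^{-j}T^{\circ j}(t)$ is the piecewise linear interpolant of $t^2$ on $[0,1]$ with mesh $2^{-i}$. Applying it to $|t|$ gives, for $0<\gamma\le1$, a network $\sq_\gamma$ of absolutely bounded width and size $O(\log(2/\gamma))$ with
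\begin{equation}\label{square}
t^2\le\sq_\gamma(t)\le\min\{1,t^2+\gamma\},\qquad|t|\le1.
\end{equation}
Since $4ab=(a+b)^2-(a-b)^2$, a fixed polynomial on a fixed cube can be approximated within $\gamma$ with bounded width and size $O(\log(2/\gamma))$.

The next lemma follows from \cite[Theorem 3.1]{Nagler}. We include a short proof for completeness. It stores increments as digits, as in \cite{Yarotsky2018}, uses higher differences, as in \cite{Nagler}, and takes medians, as in \cite{LSYZ,Siegel}.

\begin{lemma}\label{holder}
For $\alpha,B>0$ and $k\in\NN$ there are constants $n,C$ with the following property. For all $f\in\cU^\alpha_k$ and $L\in\NN$, some $\Psi\in\cF(n,CL)$ satisfies $|\Psi-f|\le CL^{-2\alpha/k}$ on $[-B,B]^k$.
\end{lemma}

\begin{proof}
All constants depend only on $\alpha,k,B$. After an affine change of variables and a smooth cutoff, we may assume that $f$ has bounded H\"older norm, vanishes outside $[\frac18,\frac78]^k$, and is to be approximated on $[\frac14,\frac34]^k$. Let $r=\lceil\alpha\rceil$ and $p=\lfloor L^{2/k}\rfloor$. We may assume $p\ge8(r+1)$, since otherwise $\Psi=0$ will do. Put $\mu=2k+1$ and $\chi(t)=\sigma(\mu t+1)-\sigma(\mu t)$. Then $\chi(t)=1$ for $t\ge0$ and $\chi(t)=0$ for $t\le-1/\mu$.

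\emph{Encoding.} For $\nu\in\{0,\dots,p-1\}^k$ let
$$I(\nu)=\sum_{i=1}^k\nu_ip^{i-1},\qquad\varphi_{I(\nu)}=p^{-\alpha}\lfloor p^\alpha f(\nu/p)\rfloor,$$
and let $\varphi_I=0$ for $I\ge p^k$. With $\Delta\varphi_I=\varphi_{I+1}-\varphi_I$, the integers $p^\alpha\Delta^r\varphi_I$ are bounded in modulus by an integer constant $e^*\ge1$. Indeed, if $I=I(\nu)$ with $\nu_1+r<p$, this holds because the $r$-th differences of $f$ with step $1/p$ are $O(p^{-\alpha})$. In all other cases $\varphi_I=\dots=\varphi_{I+r}=0$.

Put $e_I=p^\alpha\Delta^r\varphi_I+e^*\in\{0,\dots,2e^*\}$ and $b=4e^*+1$. For $0\le a<L$ let
$$\theta_a=\sum_{i=0}^{L-1}e_{aL+i}\,b^{-i},\qquad Z_a=\big(\varphi_{aL},\Delta\varphi_{aL},\dots,\Delta^{r-1}\varphi_{aL},\theta_a,a\big).$$

\emph{Decoding.} Let $I=aL+t$ with integers $0\le a,t<L$. Adding one term at a time, a network computes
$$Z_a=Z_0+\sum_{j=1}^{L-1}(Z_j-Z_{j-1})\chi(I-jL),$$
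and then $t=I-aL$. The vectors $Z_j-Z_{j-1}$ are bounded. Let the constant $G$ bound all $|\varphi_I|$. Initialize $(z_0,\dots,z_{r-1},\theta)$ from $Z_a$, and an accumulator at $-G$. For $i=0,\dots,L-1$, add $\sigma(z_0+G-2G|t-i|)$ to the accumulator, compute
$$e=\sum_{j=1}^{2e^*}\chi(\theta-j),\qquad z_r=p^{-\alpha}(e-e^*),$$
and make the simultaneous updates $\theta\leftarrow b(\theta-e)$ and $z_j\leftarrow z_j+z_{j+1}$ for $j<r$.

By induction, in round $i$ we have $0\le\theta-e_{aL+i}\le2e^*/(b-1)=1/2$, so $e=e_{aL+i}$ and $z_j=\Delta^j\varphi_{aL+i}$. Only round $t$ changes the accumulator, which therefore ends at $\varphi_I$. There are $O(L)$ layers of bounded width, and the biases are $O(L^2)$. The matrix entries are bounded, except for the factor $L$ in $t=I-aL$. So $I\mapsto\varphi_I$ is computed for all $0\le I<L^2$ with size $O(L)$.

\emph{Interpolation.} Suppose that $0\le t<p$ and that the fractional part of $t$ is at most $1-1/\mu$. The updates $t\leftarrow t-2^i\chi(t-2^i)$, for $i=\lceil\log_2p\rceil-1,\dots,0$, leave exactly this fractional part. Thus a network of size $O(\log^2p)$ computes $\lfloor t\rfloor$ for such $t$.

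Fix $y\in[\frac14,\frac34]^k$. Call $j\in\{0,\dots,2k\}$ good if all $k$ numbers $py_i+j/\mu$ have fractional part at most $1-1/\mu$. Each coordinate excludes at most one $j$, so at least $k+1$ values of $j$ are good. For a good $j$ we compute $\nu_i=\lfloor py_i+j/\mu\rfloor$, the point $\tau=py-\nu\in[-1,1]^k$, and the $r^k$ values $\varphi_{I(\nu+\omega)}$ with $\omega\in\{0,\dots,r-1\}^k$.

Let $\ell_\omega$ be the tensor product Lagrange basis for the nodes $\omega$. Interpolation at these nodes reproduces polynomials of degree less than $r$, so Taylor's formula gives
$$\Big|\sum_\omega\varphi_{I(\nu+\omega)}\ell_\omega(\tau)-f(y)\Big|\le Cp^{-\alpha}.$$
The sum is a fixed polynomial in bounded variables, and we evaluate it within $p^{-\alpha}$ with size $O(\log p)$. Run these networks for all $2k+1$ values of $j$ and output the median, which is a fixed ReLU network. A majority of the values lie within $O(p^{-\alpha})$ of $f(y)$, hence so does the median. The total size is $O(L+\log^2p)=O(L)$.
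\end{proof}

\subsection{Squaring all coordinates at once}

\begin{lemma}\label{parallel}
For $0<\gamma\le1/2$ there is a function $\widehat Q$ with $|x|^2\le\widehat Q(x)\le|x|^2+\gamma$ on $\BB$ and the following property. If $\Psi:\RR\to\RR$ belongs to $\cF(n,\Lambda)$ and $\Psi\circ\widehat Q\ge-2$ on $\BB$, then $\Psi\circ\widehat Q\in\cC_J$ for some
$$J\le C\big(d+\log(1/\gamma)+n^2\Lambda\big),$$
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $\widehat Q(x)=\sum_{i=1}^D\sq_{\gamma/D}(x_i)$. The network $\Phi_0(v)=\sq_{\gamma/D}(v-1)$ lies in $\cF(n_0,\Lambda_0)$ with an absolute constant $n_0$ and $\Lambda_0=O(\log(D/\gamma))$. Put
$$\eta=\min\big\{(4D)^{-1},(4n_0)^{-\Lambda_0-1},(4n)^{-\Lambda-2}\big\},\qquad\kappa=4n_0^2+1,$$
and let $G=D+\kappa$, $H=\kappa G$ and $P=2H$. Define positions
$$c_i=i+G\cdot(i\bmod\kappa),\qquad i=1,\dots,D.$$
They satisfy $1\le c_i\le H-\kappa$ and $|c_i-c_j|\ge\kappa$ for $i\ne j$. Write $v_i=\eta(1+x_i)\ge0$, so that $\sum_iv_i\le1/2$. We start from the sequence (\ref{start}).

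\emph{Spreading the coordinates.} Apply Lemma \ref{marker} with
$$X=\{P+1,\dots,P+D\},\qquad S=\{0\}\cup\{H+c_i\}_{i=1}^D,\qquad V=\sum_{j=0}^{\kappa-1}\delta_{jG-H},$$
with $\beta_0=1$ and all other $\beta_t=0$. This is allowed because $S\subset[0,P)$. The sequence $V*v$ has the entry $v_i$ at each of the distinct positions $H+i+jG$. So the result is $\delta_0+\sum_iv_i\delta_{H+c_i}$.

Apply the lemma again with $X=\{H+c_i\}_i$, $S=\bigcup_i\{c_i,c_i+1\}\subset(0,H)$, $V=\delta_{1-H}$, $\beta_{c_i}=1$ and $\beta_{c_i+1}=0$. The result is
$$\sum_{i=1}^D\big(\delta_{c_i}+v_i\delta_{c_i+1}\big).$$
Each coordinate now has its own marker. These two steps cost $O(d)$.

\emph{Squaring.} Run the program of Lemma \ref{simulate} for $\Phi_0$ once. Steps commute with translations and have nonnegative thresholds, and the intervals $c_i+[-n_0^2,3n_0^2]$ are disjoint. Hence the $D$ summands evolve independently. At cost $O(\Lambda_0)$ we obtain
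$$u=\sum_{i=1}^D\big(\delta_{c_i}+y_i\delta_{c_i+1}\big),\qquad y_i=\eta\sq_{\gamma/D}(x_i)\in[0,\eta].$$

\emph{Summing.} Let $\lambda=1+1/D$, and apply the step with
$$W=(\lambda\delta_0+\delta_1)*\sum_{j=1}^D\delta_{-c_j},\qquad K=D,$$
which costs $O(d)$. The sequence $u'=(\lambda\delta_0+\delta_1)*u$ has the entries $\lambda$, $1+\lambda y_i$, $y_i$ at $c_i$, $c_i+1$, $c_i+2$, and vanishes elsewhere. All its entries lie in $[0,\lambda]$, and $(W*u)_t=\sum_ju'_{t+c_j}$.

For $t=0,1,2$ this sum equals $D+1$, $D+\lambda\sum_iy_i$ and $\sum_iy_i\le D$, respectively. For $t<0$ the term with the smallest $c_j$ vanishes, and for $t>2$ the term with the largest $c_j$ vanishes. In both cases the sum is at most $(D-1)\lambda<D$. The result of the step is therefore $[\eta\lambda\widehat Q(x)]$.

\emph{Applying $\Psi$.} The network $v\mapsto\Psi(v/\lambda)+2$ lies in $\cF(n,\Lambda+1)$, and $\lambda\widehat Q\le3\le2^{\Lambda+1}$. Lemma \ref{simulate} gives $[\eta(\Psi(\widehat Q(x))+2)]$. The step with $W=\eta^{-1}\delta_0$ and $K=0$ then puts $\Psi(\widehat Q(x))+2$ at position $1$. Since $\log(1/\eta)=O(\log(D/\gamma)+n\Lambda)$, the total cost is $O(d+\log(1/\gamma)+n^2\Lambda)$. As $P=O(d)$, Lemma \ref{realize} completes the proof.
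\end{proof}

\subsection{Deriving the upper bounds}

We use that every $f\in\cU^\alpha_k$ satisfies $|f(y)-f(y')|\le k\|y-y'\|_\infty^{\min\{\alpha,1\}}$.

\begin{proof}[Proof of Theorem \ref{composite}(a)]
Let $B=B_Q+1$ and $\gamma=(\epsilon/2k)^{1/\min\{\alpha,1\}}$. By the remark after (\ref{square}), some $\Phi_1\in\cF(n_1,\Lambda_1)$ maps $(1+x_i)_{i=1}^D$ to $(\widehat Q_i(x)+B)_{i=1}^k\in[0,2B]^k$, where $\|\widehat Q_i-Q_i\|\le\gamma$. Here $n_1^2\Lambda_1\le C_{\alpha,d,Q}\log(2/\epsilon)$.

Given $f\in\cU^\alpha_k$, Lemma \ref{holder} provides $\Psi$ with $|\Psi-f|\le\epsilon/2$ on $[-B,B]^k$. The network $\Phi_2(v)=\Psi(v_1-B,\dots,v_k-B)+2$ lies in a class $\cF(n_2,\Lambda_2)$ with $2^{\Lambda_2}\ge2B$ and $n_2^2\Lambda_2\le C_{\alpha,k,B}\,\epsilon^{-k/(2\alpha)}$. The function $g=\Psi\circ\widehat Q$ satisfies $\|g-f\circ Q\|\le\epsilon$, and so $g\ge-2$.

Take $P=0$ and $\eta=\min_{i}(4n_i)^{-\Lambda_i-1}$ in (\ref{start}). Run the programs of Lemma \ref{simulate} for $\Phi_1$ and $\Phi_2$, followed by the step with $W=\eta^{-1}\delta_0$ and $K=0$. This puts $g(x)+2$ at position $1$, at cost $O(n_1^2\Lambda_1+n_2^2\Lambda_2)$. Lemma \ref{realize} shows that (\ref{depth}) suffices. The bound (\ref{upper}) follows from (\ref{inclusion}) for large $N$, and from $0\in\cH_{R,N}$ for the remaining $N$.
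\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems \ref{radial} and \ref{separation}]
Theorem \ref{separation}(a) is Lemma \ref{parallel} with $\Psi(t)=t$ and $\gamma=\epsilon$.

For $f\in\cU_1^\alpha$, Lemma \ref{holder} gives a network $\Psi_f$ of bounded width and size $O(\epsilon^{-1/(2\alpha)})$ with $|\Psi_f-f|\le\epsilon/2$ on $[-2,2]$. Lemma \ref{parallel} with $\Psi=\Psi_f$ and $\gamma=(\epsilon/2)^{1/\min\{\alpha,1\}}$ proves the bound for $f(|x|^2)$.

For $f(|x|)$ we insert a square root, computed by bisection. Given $t\in[0,1]$, let $y_1=1/2$ and
$$y_{i+1}=y_i+2^{-i-1}\,\pi_1\big((t-\sq_\gamma(y_i))/\gamma\big).$$
All $y_i$ lie in $[0,1]$. If $|t-y_i^2|\ge2\gamma$, then $y_i$ moves by exactly $2^{-i-1}$ in the direction of $\sqrt t$. Otherwise $|y_i-\sqrt t|\le\sqrt{2\gamma}$. By induction, $|y_i-\sqrt t|\le2^{-i}+\sqrt{2\gamma}$. Hence a network $Y$ of bounded width and size $O(\log^2(2/\gamma))$ maps $[0,1]$ into itself with $|Y(t)-\sqrt t|\le2\sqrt\gamma$.

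It follows that $Y(\min\{\widehat Q(x),1\})$ is within $3\sqrt\gamma$ of $|x|$. Choose $\gamma$ by $3\sqrt\gamma=(\epsilon/2)^{1/\min\{\alpha,1\}}$ and apply Lemma \ref{parallel} to $\Psi(t)=\Psi_f(Y(\min\{t,1\}))$. Since $\log^2(2/\gamma)=O(\epsilon^{-1/(2\alpha)})$, the bound follows with a constant depending only on $\alpha$.
\end{proof}

\section{Lower Bounds for Approximation}\label{lower}

We first bound the capacity of the hypothesis spaces and then compare it with that of the target classes.

\subsection{Bounding the capacity}

Let $\cN(\xi,\cH)$ be the least number of closed balls of radius $\xi$ in $C(\BB)$ that cover $\cH$. The next lemma repeats the perturbation argument of \cite{MSZ}, keeping track of $d$ for plain DCNNs.

\begin{lemma}\label{cover}
For $0<\xi\le1$ and $R\ge2$,
\begin{align*}
\log\cN(\xi,\cC_J)&\le C_sJ\big(J+\log(1/\xi)\big)+\log d,\\
\log\cN(\xi,\cH_{R,N})&\le C_dN\big(N\log R+\log(1/\xi)\big).
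\end{align*}
\end{lemma}

\begin{proof}
Put $\Gamma=2(s+1)R$, with $R=2$ in the case of $\cC_J$. Since $\|w^{(j)}\|_1\le\Gamma/2$, induction gives $\|h^{(j)}(x)\|_\infty\le2\Gamma^j$. Suppose that two admissible parameter vectors differ by at most $\zeta$ in each entry. The largest difference $e_j$ between their $j$-th layers satisfies $e_0=0$ and
$$e_j\le\tfrac12\Gamma e_{j-1}+2(s+1)\Gamma^{j-1}\zeta+\zeta.$$
Hence $e_j\le2\Gamma^j\zeta$.

For $\cC_J$, cover the range of each of the $(s+2)J$ parameters, which is contained in $[-4^J,4^J]$, with mesh $\zeta=\xi/(2\Gamma^J)$. Multiplying by the $d+Js$ choices of the output neuron gives the first bound. For $\cH_{R,N}$ there are $O(N)$ parameters of modulus at most $R^{O(N)}$. By the estimates above and the bounds on $F,c,b^{(J+1)}$, the output changes by at most $R^{O(N)}\zeta$. This gives the second bound.
\end{proof}

A class $\cH$ \emph{shatters} points $x^1,\dots,x^T$ if all $2^T$ patterns $(\mathbf 1\{g(x^t)>0\})_{t=1}^T$ occur with $g\in\cH$. We use the following form of Warren's theorem \cite[Theorem 8.3]{AB}: $n\ge P$ real polynomials of degree at most $q$ in $P$ variables have at most $2(2enq/P)^P$ patterns of positivity. In \cite{BHLM} this is applied once per layer. The locality of convolutions lets us apply it once per $\sqrt{\log N}$ layers, listing the possible polynomials in between as in \cite{GJ}.

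\begin{lemma}\label{vc}
If $N\ge2$ and $\cH_N$ shatters $T$ points, then $T\le C_dN^2\sqrt{\log N}$.
\end{lemma}

\begin{proof}
The number $P$ of parameters, the depth $J$ and all widths are $O(N)$. Let $\tau=\lfloor\sqrt{\log_2N}\rfloor$. Suppose that $\RR^P$ is partitioned into sets on each of which all entries of $h^{(j)}(x^1),\dots,h^{(j)}(x^T)$ are polynomials of degree at most $j$ in the parameters. For $j=0$ one set suffices.

Fix one of these sets, a point $x^t$, and a neuron in one of the layers $j+1,\dots,\min\{j+\tau,J\}$. This neuron has at most $\sum_{i<\tau}(is+1)\le s\tau^2$ ancestors in the layers after the $j$-th. Once we specify which of them are active, its input is a definite polynomial whose degree is at most its layer index. So there are at most $2^{s\tau^2}\le N^s$ candidates for this polynomial.

List the candidates for all these neurons and all points. There are at most $T\tau d_JN^s$ of them. By induction over the layers, their pattern of positivity determines which neurons are active. By Warren's theorem, with polynomials repeated if there are fewer than $P$, splitting each set into at most $(CTN)^{CN}$ parts gives a partition of the required kind for layer $\min\{j+\tau,J\}$.

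We need $\lceil J/\tau\rceil$ such refinements, one more for the fully connected layer, and one for the sign of the output. Hence
$$T\le C'N^2\log(TN)/\sqrt{\log N}.$$
This first gives $T=O(N^3)$. Then $\log(TN)=O(\log N)$, and the claim follows.
\end{proof}

\subsection{Deriving the lower bounds}

We use the standard family of bump functions. Let $Q:\BB\to\RR^k$ be any map whose image contains a cube of side $\ell$. For $p\in\NN$ choose $p^k$ points $x^\nu\in\BB$ whose images form a grid of spacing $\ell/p$. Fix a smooth function $\phi$ supported in $(-\frac12,\frac12)^k$ with $\phi(0)=1$. There is $c_0=c_0(\alpha,k,\ell)\in(0,\frac14]$ such that, for all signs $\omega_\nu=\pm1$,
\begin{equation}\label{bumps}
f_\omega(y)=c_0p^{-\alpha}\sum_\nu\omega_\nu\,\phi\big(p(y-Q(x^\nu))/\ell\big)
\end{equation}
belongs to $\cU_k^\alpha$. We have $f_\omega(Q(x^\nu))=c_0p^{-\alpha}\omega_\nu$. Suppose that a class $\cH$ approximates every $f_\omega\circ Q$ with error less than $c_0p^{-\alpha}/2$. The approximants then have the signs $\omega_\nu$ at the points $x^\nu$, and their mutual distances exceed $c_0p^{-\alpha}$. Thus
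\begin{equation}\label{pack}
\cH\hbox{ shatters $p^k$ points},\qquad\cN(c_0p^{-\alpha}/2,\cH)\ge2^{p^k}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{composite}(b)]
Take $p=\lceil(AN^2)^{1/k}\rceil$ with $A\ge1$. If (\ref{pack}) holds for $\cH_{R,N}$, Lemma \ref{cover} gives $A\le C(1+\log A)$, with $C$ independent of $A$ and $N$. This fails for a large constant $A$, so $\dist(\cU^\alpha_Q,\cH_{R,N})\ge c_0p^{-\alpha}/2$. For $\cH_N$, take the least $p$ with $p^k>C_dN^2\sqrt{\log N}$. Then (\ref{pack}) contradicts Lemma \ref{vc}. Both bounds in (\ref{lowerH}) follow.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{radial}]
Suppose $\dist(\cR^\alpha,\cC_J)\le\epsilon$. A function $g\in\cC_J$ depends on at most $Js+1$ coordinates. If $Js+1<d$, it takes the same value at $0$ and at some coordinate unit vector. Fix $f\in\cU^\alpha_1$ with $f(0)\ne f(1)$. For $\epsilon<|f(1)-f(0)|/2$ we conclude that $Js+1\ge d$.

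Next use (\ref{bumps}) with $k=\ell=1$ and $Q(x)=|x|^2$ or $Q(x)=|x|$, so that $c_0$ depends only on $\alpha$. For $\epsilon\le c_0/4$ take $p=\lfloor(c_0/4\epsilon)^{1/\alpha}\rfloor$. By (\ref{pack}), Lemma \ref{cover} and $d\le Js+1$,
$$J^2+J\log(1/\epsilon)\ge c\,\epsilon^{-1/\alpha},$$
where $c>0$ depends only on $\alpha,s$. Since $\log(1/\epsilon)\le2\alpha\,\epsilon^{-1/(2\alpha)}$, this gives $J\ge c'\epsilon^{-1/(2\alpha)}$. Together with $J\ge(d-1)/s$, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{separation}(b)]
Let $g$ have $U$ hidden units. Partition $\BB$ into at most $2^U$ sets according to which units have positive input. Treating the units in topological order, we see that each set is convex and that $g$ is affine on it. For $x,y$ in one set, the second difference of $g$ vanishes, so
$$\tfrac12|x-y|^2=|x|^2+|y|^2-2\big|\tfrac{x+y}2\big|^2\le4\epsilon.$$
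Each set therefore lies in a ball of radius $\sqrt{8\epsilon}$. Comparing volumes gives $2^U(8\epsilon)^{d/2}\ge1$, which is the claim.
\end{proof}

\section{Generalization Analysis}\label{generalization}

The learning rates follow from the approximation and covering bounds through a standard oracle inequality. Its proof is short, so we include it.

\begin{lemma}\label{oracle}
For every compact $\cH\subset C(\BB)$,
$$\EE\|\pi_M\widehat f_\cH-f_\rho\|_\rho^2\le2\inf_{h\in\cH}\|h-f_\rho\|_\rho^2+\frac{64M^2\log\cN(1/m,\cH)+12M}m.$$
\end{lemma}

\begin{proof}
Let $\ell_g=(g(x)-y)^2-(f_\rho(x)-y)^2$, so that $\EE\ell_g=\|g-f_\rho\|_\rho^2$. Write $\widehat\EE$ for the sample mean and $Z_g=\EE\ell_g-2\widehat\EE\ell_g$.

If $\|g\|\le M$, then $|\ell_g|\le4M^2$ and $\EE\ell_g^2\le16M^2\EE\ell_g$. Take $\lambda=1/(32M^2)$. From $e^{-u}\le1-u+u^2$ for $|u|\le1$ we get $\EE e^{-\lambda\ell_g}\le e^{-\lambda\EE\ell_g/2}$. By independence, $\EE e^{m\lambda Z_g/2}\le1$. By Jensen's inequality, the expected maximum of $Z_g$ over $n$ such functions is at most $64M^2(\log n)/m$.

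Apply this to the truncated centres of a cover of $\cH$ with radius $1/m$. For functions bounded by $M$ we have $|Z_g-Z_{g'}|\le12M\|g-g'\|$. So $\EE\sup_{g\in\pi_M\cH}Z_g$ is at most the last term in the lemma. Finally, $g=\pi_M\widehat f_\cH$ satisfies $\widehat\EE\ell_g\le\widehat\EE\ell_h$ for every $h\in\cH$, because $|y_i|\le M$. Thus $\|g-f_\rho\|_\rho^2\le Z_g+2\widehat\EE\ell_h$, and taking expectations finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{learning}]
(a) By (\ref{upper}) and Lemmas \ref{cover} and \ref{oracle}, for every $N\in\NN$,
$$\EE\|\pi_M\widehat f_{\cH_{R,N}}-f_\rho\|_\rho^2\le C\Big(N^{-\frac{4\alpha}k}+\frac{N^2\log R+N\log m}m\Big).$$
For the stated $N$ we have $\log m=O(N)$, and the bound follows.

(b) Theorem \ref{radial} gives $\dist(\cR^\alpha,\cC_J)\le m^{-\alpha/(2\alpha+1)}$. Since $\log m+\log d=O(J)$, Lemma \ref{cover} gives
$$\log\cN(1/m,\cC_J)=O(J^2)=O\big(d^2+m^{1/(2\alpha+1)}\big),$$
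with constants depending only on $\alpha,s$. Now apply Lemma \ref{oracle}.

(c) We use Assouad's classical argument. In (\ref{bumps}) take $p=\lceil m^{1/(2\alpha+k)}\rceil$, and put $\beta=c_0p^{-\alpha}\le1/4$. Under $\rho_\omega$, let $x$ be uniform on the $p^k$ points $x^\nu$, and let $y=\pm1$ have conditional mean $f_\omega(Q(x^\nu))=\beta\omega_\nu$. If $\omega$ and $\omega'$ differ in one sign, the Kullback--Leibler divergence between the laws of the samples is
$$mp^{-k}\beta\log\frac{1+\beta}{1-\beta}\le3mp^{-k}\beta^2\le\frac3{16}.$$
By Pinsker's inequality their total variation distance is less than $1/2$. So, for uniformly random $\omega$ and each $\nu$, we have $\omega_\nu\widehat f(x^\nu)\le0$ with probability at least $1/4$. The risk averaged over $\omega$ is therefore at least $\beta^2/4$, which proves (c).
\end{proof}

\end{document}
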